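\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Real}{\mathbb R}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\begin{document}

\centerline{\textsc{\large On turning points of entropy and relative entropy}}
\centerline{\textsc{\large of linearly normalized maxima}}
\vspace{0.4in}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Entropy is monotone along the central limit theorem. We find how badly monotonicity can fail for maxima converging to a max stable law of index $\xi>-1$, under the norming constants of that law. For bounded nonincreasing densities, the sum of $1/n$ over the turning points $n\geq N$ of the entropy is at most $(1+\xi)/2+\epsilon$ once $N$ is large, uniformly in the density. Conversely, every set of integers $n\geq N$ with sum at most $(1+\xi)/2-\epsilon$ is the exact set of turning points for such a density. We also find the sharp constant for the $k$-th upper extremes. Relative entropy is more rigid. For a density which is positive on an interval with the same right end as the limit law, a positive relative entropy which tends to zero must, for infinitely many $n$, decrease for $(\pi^2/2-\epsilon)\,n/\log\log n$ consecutive steps starting at $n$. An example with a nonincreasing density shows that $\pi^2/2$ cannot be increased.

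\vspace{0.2in}\noindent{\bf Keywords:} Shannon entropy, Relative entropy, Monotonicity, Max stable laws, Extreme order statistics, M\"untz condition.

\vspace{0.2in}\noindent{\bf MSC 2020 classification:} 60G70, 94A17, 44A10.

\section{Introduction, Definitions and Preliminary Lemmata}

Let $X_{1:n}\leq\dots\leq X_{n:n}$ be the order statistics of $n$ independent random variables (rvs) with distribution function (df) $F$ and probability density function (pdf) $f$. If
\begin{equation}\label{conv}
\lim_{n\to\infty}F^n(a_nx+b_n)=G(x),\quad x\in\Real,
\end{equation}
for some $a_n>0$, $b_n\in\Real$ and a nondegenerate df $G$, then, up to location and scale, $G$ is one of the following max stable laws (see Resnick, 1987), which we list with their indices $\xi$:
\[
\begin{array}{lll}
\text{Fr\'echet:}&\Phi_\alpha(x)=\exp(-x^{-\alpha}),\ x>0,&\xi=1/\alpha;\\
\text{Weibull:}&\Psi_\alpha(x)=\exp(-|x|^{\alpha}),\ x<0,&\xi=-1/\alpha;\\
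\text{Gumbel:}&\Lambda(x)=\exp(-e^{-x}),\ x\in\Real,&\xi=0.
\end{array}
\]
We write $g$ for the pdf of $G$, $g_{k:n}$ for the pdf of the normalized $k$-th extreme $(X_{n-k+1:n}-b_n)/a_n$, and $g_n=g_{1:n}$. The entropy of a pdf $p$ is $H(p)=-\int p\log p$, and its relative entropy with respect to $g$ is $D(p\|g)=\int p\log(p/g)$.

For normalized sums, entropy converges to that of the normal law (Barron, 1986), and it does so monotonically (Artstein et al., 2004). Yu (2009) proved monotonicity theorems for Poisson limits. Ravi and Saeb (2014) took up the corresponding questions for maxima. They study the convergence of $H(g_{k:n})$ and $D(g_n\|g)$ when $f$ is nonincreasing, and state that $H(g_n)$ increases to its limit for the Pareto, uniform and exponential dfs. Their one example to the contrary, read from a graph, is the normal df, whose pdf is not monotone. They leave monotonicity for $k\geq2$ aside. Their general sufficient condition for an increase is that $g_n(x)$ be nonincreasing for large $n$. This does not settle the matter, since two pdfs with $g_{n+1}\leq g_n$ agree almost everywhere. The later work known to us concerns convergence and its rate. Johnson (2024) treats relative entropy in the Gumbel case and computes $H(g_n)$ for the exponential df, Saeb (2024) treats $k$-th extremes, and Ma and Tian (2025) obtain rates for normal maxima.

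In this article we ask how much monotonicity is true in general. We show that, for nonincreasing pdfs, neither the entropy nor the relative entropy need be eventually monotone. Both sequences nevertheless obey universal restrictions on their changes of direction. The two restrictions are of quite different orders, and we find the best constant in each.

\subsection{Some definitions and preliminary results}
Multiplying $a_n$ by $e^{\epsilon_n}$, where $\epsilon_n\to0$, preserves (\ref{conv}) and subtracts $\epsilon_n$ from the entropy. A question about monotonicity therefore has content only after the norming constants are fixed. Throughout we use the analogue of $\sqrt n$, namely the constants for which $G^n(a_nx+b_n)=G(x)$:
\begin{equation}\label{norm}
a_n=n^{\xi},\qquad b_n=0\ \text{ if }\xi\neq0,\qquad b_n=\log n\ \text{ if }\xi=0.
\end{equation}
Up to a translation, these are the constants in the three monotone examples of Ravi and Saeb (2014). We also assume throughout that $\xi>-1$; see Remark \ref{boundary}. The extremities of $F$ are denoted by $l(F)$ and $r(F)$. The Laplace transform of a function or measure $\varphi$ on $(0,\infty)$ is $\widehat\varphi$, and $C$ denotes positive constants which may change from line to line.

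\begin{defn}
$\M(G)$ is the class of dfs $F$ which satisfy (\ref{conv}) with the constants (\ref{norm}), have a bounded pdf which is nonincreasing on $(l(F),\infty)$, and have $l(F)>0$ in the Fr\'echet case.
\end{defn}

\begin{defn}
Fix $k\geq1$ and put $\Delta_n=H(g_{k:n+1})-H(g_{k:n})$ for $n\geq k$. An integer $n>k$ is a \emph{turning point} if $\Delta_{n-1}\neq0$ and $\Delta_{n-1}\Delta_n\leq0$. The set of turning points is denoted by $S_k(F)$.
\end{defn}

We put $q(t)=F^{-1}(e^{-t})$ and $\ell(t)=-\log f(q(t))$ for $t>0$. If $f>0$ on $(l(F),r(F))$, then $q$ is locally absolutely continuous and $q'(t)=-e^{\ell(t)-t}$. The pdf is nonincreasing on this interval exactly when $\ell$ is nonincreasing. For $G$ itself, $q_G(t)$ equals $t^{-\xi}$, $-t^{-\xi}$ or $-\log t$, so that $q_G'(t)=-c_Gt^{-1-\xi}$ with $c_G>0$. Relation (\ref{conv}) is equivalent to
\begin{equation}\label{qconv}
(q(t/n)-b_n)/a_n\to q_G(t),\quad t>0.
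\end{equation}

The increments of the entropy are governed by a kernel which depends only on $k$ and $\xi$. Let
\[
c_k(t)=\sum_{j=0}^{k-1}e^{-jt}-e^{-kt}-\frac{1-e^{-kt}}{t}-\xi\,\frac{e^{-(k-1)t}-e^{-kt}}{t},\quad t>0,
\]
and let $\rho_k$ be the convolution, on $(0,\infty)$, of $c_k$ with the exponential pdfs $je^{-jt}$, $1\leq j\leq k-1$. In particular,
\begin{equation}\label{rho1}
\rho_1(t)=c_1(t)=(t-1-\xi)\int_0^1e^{-\theta t}\,d\theta.
\end{equation}

\begin{lem}\label{kernel}
We have $\rho_k(t)=-(1+\xi)t^{k-1}+O(t^k)$ as $t\to0$, and $\rho_k(t)\to1$ as $t\to\infty$. There is a number $\tau_k=\tau_k(\xi)>0$ such that $\rho_k<0$ on $(0,\tau_k)$ and $\rho_k>0$ on $(\tau_k,\infty)$. Moreover, $\tau_1=1+\xi$.
\end{lem}

\begin{proof}
The first two assertions follow from $c_k(t)=-(1+\xi)+O(t)$ and $c_k(\infty)=1$. Next,
\[
\frac{te^{kt}}{e^t-1}\,c_k(t)=\frac{e^{kt}-1}{e^t-1}\Big(\frac{t}{1-e^{-t}}-1\Big)-\frac{t}{e^t-1}-\xi
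\]
increases strictly from $-1-\xi$ to $\infty$. So $c_k$ is negative up to some point, positive beyond it, and tends to $1$. If a function $c$ has these properties, then $\int_0^te^{js}c(s)\,ds$ first decreases strictly from $0$ and then increases strictly to $\infty$. Hence the convolution of $c$ with $je^{-jt}$ has them too. The value of $\tau_1$ comes from (\ref{rho1}).
\end{proof}

\begin{lem}\label{increment}
Let $F\in\M(G)$ and let $\nu$ be the nonnegative measure $-(1-e^{-t})^k\,d\ell(t)$. Then $h=\widehat\rho_k+\widehat\nu$ is finite and continuous on $[1,\infty)$, and
\[
\Delta_n=\binom{n}{k-1}h(n-k+1),\quad n\geq k.
\]
\end{lem}

\begin{proof}
The function $\ell$ is bounded below. By (\ref{qconv}),
\[
e^{\ell(1/n)-1}/(2n)\leq q(1/(2n))-q(1/n)=O(n^\xi),
\]
so $\ell(t)=O(\log(1/t))$ as $t\to0$, and the expectations below are finite. Put $m=n-k+1$. Let $T_n$ be the $k$-th smallest of the first $n$ terms of a sequence of independent standard exponential rvs. Then $X_{n-k+1:n}$ is distributed as $q(T_n)$, and $e^{-T_n}$ has the beta$(m,k)$ pdf $\beta_{m,k}$. A change of variables, as in Ebrahimi et al.\ (2004), gives
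\[
H(g_{k:n})=H(\beta_{m,k})-\xi\log n+E\ell(T_n).
\]
By (\ref{beta}), the increment of the first two terms on the right is
\begin{equation}\label{chat}
\sum_{j=0}^{k-1}\frac1{m+j}-\frac1{m+k}-\log\frac{m+k}{m}-\xi\log\frac{m+k}{m+k-1}=\widehat c_k(m).
\end{equation}
This equals $\binom n{k-1}\widehat\rho_k(m)$, because $\prod_{j=1}^{k-1}(m+j)/j=\binom n{k-1}$. Finally,
\[
E\ell(T_{n+1})-E\ell(T_n)=-\int_0^\infty P(T_{n+1}\leq t<T_n)\,d\ell(t)=\binom n{k-1}\widehat\nu(m),
\]
since the probability is $\binom n{k-1}(1-e^{-t})^ke^{-mt}$. In particular $\widehat\nu(1)<\infty$, which gives the continuity.
\end{proof}

\begin{rem}\label{boundary}
Little is lost by assuming $\xi>-1$. If $\xi<-1$, no bounded pdf satisfies (\ref{conv}). If $\xi=-1$, the same calculations give $\rho_k>0$, so $H(g_{k:n})$ is strictly increasing for every $F\in\M(G)$ and every $k$.
\end{rem}

For relative entropy we need no assumption on the shape of $f$, but only that
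\begin{equation}\label{support}
f>0\ \text{ on }(l(F),r(F)),\qquad l(F)\geq l(G),\qquad r(F)=r(G).
\end{equation}

\begin{defn}
Writing dfs in place of their pdfs, let
\[
D_n=D(g_n\|g)=D(F^n\|G^n),\qquad D_n^*=\inf_{\lambda>0}D(F^n\|G^{\lambda n}).
\]
\end{defn}

Thus $D_n^*$ is the relative entropy after the best choice of scale in the Fr\'echet and Weibull cases, and after the best choice of location in the Gumbel case. It corresponds to matching the variance in the central limit theorem. Put
\[
y(t)=-\log G(q(t)),\qquad J(v)=v-1-\log v,\qquad \av{\varphi}_z=z\int_0^\infty e^{-zt}\varphi(t)\,dt.
\]
The next lemma is a form of the known expression for relative entropy in terms of hazard rates; compare Hjort (1992) and Johnson (2024).

\begin{lem}\label{hazard}
Under (\ref{support}), $D(F^n\|G^{\lambda n})=\av{J(\lambda y')}_n$. Hence $D_n=\av{J(y')}_n$ and, if $D_n^*$ is finite, $D_n^*=\log\av{y'}_n-\av{\log y'}_n$.
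\end{lem}

\begin{proof}
The function $y$ is locally absolutely continuous, with $y(0+)=0$ and $y'>0$ almost everywhere. Let $T$ be exponential with rate $n$. The one-to-one map $-\log G$ carries $F^n$ to the law of $y(T)$, and $G^{\lambda n}$ to the exponential law with rate $\lambda n$. Therefore
\[
D(F^n\|G^{\lambda n})=E\big(\lambda ny(T)-nT-\log(\lambda y'(T))\big).
\]
By Fubini's theorem, $E\,ny(T)=\av{y'}_n$. If this is finite, the formula follows. Otherwise both sides of the formula are infinite, since finite relative entropy with respect to an exponential law implies a finite mean. The infimum is attained at $\lambda=1/\av{y'}_n$.
\end{proof}

Section 2 contains the main results and Section 3 their proofs. Some standard facts are collected in Appendix \ref{app}.

\section{Main Results}

We begin with the standard examples, where the direction of convergence can be found for every $k$. The second theorem treats the turning points of the entropy in general, and the third treats relative entropy.

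\begin{thm}\label{examples}
Let $F$ be the standard exponential df, with $\xi=0$, or the Pareto df $1-x^{-\alpha}$, $x\geq1$, with $\xi=1/\alpha$. If $\xi\leq k$, then $H(g_{k:n})$ is strictly increasing in $n\geq k$. If $\xi>k$, it is strictly decreasing for all large $n$.
\end{thm}

\begin{rem}
Thus the increase stated in Theorem 2.1(a) of Ravi and Saeb (2014) holds precisely when $\alpha\geq1$.
\end{rem}

\begin{thm}\label{entropy}
Let $G$ have index $\xi>-1$, let $k\geq1$, and let $\tau_k$ be as in Lemma \ref{kernel}, so that $\tau_1=1+\xi$. For every $\epsilon>0$ there is $N_0=N_0(\xi,k,\epsilon)$ such that (a) and (b) hold for all $N\geq N_0$.
\begin{enumerate}
\item[(a)] Every $F\in\M(G)$ satisfies
\[
\sum_{n\in S_k(F),\ n\geq N}\frac1n\leq\frac{\tau_k}2+\epsilon.
\]
\item[(b)] If a finite or infinite set $S\subset\{N,N+1,\dots\}$ satisfies
\[
\sum_{n\in S}\frac1n\leq\frac{\tau_k}2-\epsilon,
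\]
then $S=S_k(F)$ for some $F\in\M(G)$. The pdf can be taken infinitely differentiable and strictly decreasing on $(l(F),r(F))$, with $\Delta_n\neq0$ for all $n\geq k$.
\end{enumerate}
For maxima there is also a bound over all the turning points.
\begin{enumerate}
\item[(c)] Every $F\in\M(G)$ satisfies $\sum_{n\in S_1(F)}1/(n+1)\leq1+\xi$.
\end{enumerate}
\end{thm}

\begin{rem}
\begin{enumerate}
\item A set $S$ of positive integers agrees outside a finite set with some $S_k(F)$, $F\in\M(G)$, if and only if $\sum_{n\in S}1/n<\infty$. So the entropy can turn exactly at the large squares, but cannot turn at all the large primes.
\item For large $N$, some $F\in\M(G)$ has a turning point at every integer in $[N,cN]$ if $c<e^{\tau_k/2}$, and none has if $c>e^{\tau_k/2}$. For maxima in the Gumbel case the critical ratio is $\sqrt e$.
\item The condition in (1) is that of the M\"untz--Sz\'asz theorem, which Baratpour et al.\ (2007) used to recover a df from entropies of order statistics. Prescribing the zeros of a Laplace transform by an infinite product is a classical device in that theory; see Luxemburg and Korevaar (1971) and Borwein and Erd\'elyi (1995). The uniform bound, and its value, come from the additional constraint $\nu\geq0$ in Lemma \ref{increment}.
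\end{enumerate}
\end{rem}

The result on relative entropy rests on two lemmata. The first is an elementary fact, for which we claim no novelty. The second transfers it to functions analytic in a strip.

\begin{lem}\label{trig}
Let $T$ be a real trigonometric polynomial of period $2L$ and degree at most $m$, where $m\geq1$. If every closed interval of length $L/m$ contains a point where $T\geq0$, then the mean value of $T$ is nonnegative.
\end{lem}

\begin{lem}\label{strip}
Let $u$ be analytic in the strip $|\im s|<\theta$ and positive on $\Real$, with
\begin{equation}\label{growth}
|u(x+s)|\leq Ce^{C|s|}u(x),\qquad x\in\Real,\ |\im s|<\theta.
\end{equation}
Let $0<c<\pi\theta$, and suppose that for all large $x$ the interval $[x,x+c/\log x]$ contains a point where $u'\geq0$. Then $\liminf_{x\to\infty}u(x)>0$.
\end{lem}

\begin{thm}\label{relative}
Let $G$ have index $\xi>-1$. Let $(d_n)$ be either $(D_n)$ or $(D_n^*)$, and put
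\[
R_n=\sup\{j\geq0:\ d_n>d_{n+1}>\dots>d_{n+j}\}\leq\infty.
\]
\begin{enumerate}
\item[(a)] If $F$ satisfies (\ref{support}), $F$ is not a power of $G$, and $d_n\to0$, then
\begin{equation}\label{runs}
\limsup_{n\to\infty}\frac{R_n\log\log n}{n}\geq\frac{\pi^2}2.
\end{equation}
\item[(b)] There is $F\in\M(G)$ such that, for both choices of the sequence, $d_n\to0$ and equality holds in (\ref{runs}).
\end{enumerate}
\end{thm}

\begin{rem}
By Theorem \ref{entropy}(b), the entropy can have all its monotone runs near $n$ of length $O((\log n)^2)$. By Theorem \ref{relative}, a relative entropy tending to zero must have far longer runs. Even so, it need not decrease throughout $[n,(1+\delta)n]$ for infinitely many $n$, however small $\delta>0$ is.
\end{rem}

\section{Proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{examples}}]
Here $\ell(t)=-(1+\xi)\log(1-e^{-t})$ plus a constant, so $\binom n{k-1}\widehat\nu(n-k+1)=(1+\xi)/(n+1)$. By Lemma \ref{increment} and (\ref{chat}),
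\[
\Delta_n=\sum_{i=n-k+1}^n\Big(\frac1i-\log\frac{i+1}i\Big)-\xi\Big(\log\frac{n+1}n-\frac1{n+1}\Big).
\]
The summands decrease in $i$, and the convexity of $1/x$ gives
\[
\frac1n-\log\frac{n+1}n>\log\frac{n+1}n-\frac1{n+1}>0.
\]
Hence $\Delta_n>0$ if $\xi\leq k$. The other assertion follows from $n^2\Delta_n\to(k-\xi)/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{entropy} (a) and (c)}]
Let $n_1<\dots<n_v$ be turning points. By Lemma \ref{increment}, $h$ has zeros $z_i\in(n_i-k,n_i-k+1]$. These are distinct, and $z_i\leq n_i$. If a positive rv $W$ has a pdf $p$ in the linear span of the functions $e^{-z_it}$, then $\int p\rho_k\,dt+\int p\,d\nu=0$. Hence
\begin{equation}\label{dual}
E\rho_k(W)\leq0.
\end{equation}

For (c), let $W$ be a sum of independent exponential rvs with rates $z_1,\dots,z_v$. By (\ref{rho1}) and (\ref{dual}),
\[
\int_0^1\widehat p(\theta)\Big(\sum_{i=1}^v\frac1{z_i+\theta}-1-\xi\Big)d\theta\leq0.
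\]
So $\sum_i1/(n_i+1)\leq1+\xi$, and (c) follows.

For (a) we construct an admissible $W$ which is nearly twice as large. Let $j\geq2$ be an integer, let $r=j^2$, and let $L_i$ be the Laguerre polynomials. By Appendix \ref{app}(ii),
\[
\frac1j\Big(\sum_{i=r-j}^{r-1}(-1)^iL_i(t)\Big)^2e^{-t},\quad t>0,
\]
is the pdf of a rv $Y$ with
\[
EY=\frac1j\Big(\sum_{i=r-j}^{r-1}(2i+1)+2\sum_{i=r-j}^{r-2}(i+1)\Big)\geq(r-j)\Big(4-\frac2j\Big).
\]
We may therefore fix $j$ so that $\beta=EY/(2r)$ satisfies $\beta(\tau_k/2+\epsilon)>\tau_k+\epsilon$. Note that $Ee^{-sY}=Q(s)(1+s)^{-2r}$ for a polynomial $Q$ of degree less than $2r$.

Suppose that the inequality in (a) fails. We can then choose the $n_i\geq N$ so that $\sum_{i\leq v}1/z_i>\tau_k/2+\epsilon$. Divide $z_1,z_2,\dots$ into consecutive blocks of size $2r$, discarding an incomplete last block, and let $w_i=z_{2ri}$ be the largest element of the $i$-th block. For $z$ in this block, let $V_z$ be $0$ with probability $z/w_i$, and exponential with rate $z$ otherwise. Then
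\[
Ee^{-sV_z}=\frac{z(w_i+s)}{w_i(z+s)}.
\]
Take copies $Y_i$ of $Y$, with all the $Y_i$ and $V_z$ independent, and put
\[
W_0=\sum_i\frac{Y_i}{w_i},\qquad W=W_0+\sum_zV_z.
\]
The Laplace transform of $W$ is $\prod_iQ(s/w_i)\prod_z z/(z+s)$. This is a proper rational function whose poles are simple and lie among the points $-z_i$. So (\ref{dual}) applies to $W$.

On the other hand, for $N$ large the mean $\mu$ of $W_0$ satisfies
\[
\mu=\beta\sum_i\frac{2r}{w_i}\geq\beta\sum_{i=2r}^v\frac1{z_i}\geq\beta\Big(\frac{\tau_k}2+\epsilon-\frac{2r}{N-k}\Big)\geq\tau_k+\epsilon.
\]
In particular there is at least one block. The variance of $W_0$ is at most $C\mu/N$, so Chebyshev's inequality gives
\[
P(W\leq\tau_k+\epsilon/2)\leq\frac{C\mu}{N(\mu-\tau_k-\epsilon/2)^2}\leq\frac CN,
\]
with constants depending only on $\xi,k,\epsilon$. By Lemma \ref{kernel}, $\rho_k$ is bounded and has a positive infimum on $[\tau_k+\epsilon/2,\infty)$. Thus $E\rho_k(W)>0$ for $N\geq N_0(\xi,k,\epsilon)$, contradicting (\ref{dual}).
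\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{entropy} (b)}]
We may assume $\epsilon\leq\tau_k/2$. For $n\in S$ put $z_n=n-k+\frac12$, and let $A=\sum_{n\in S}1/z_n$. For $N$ large, $2A\leq\tau_k-\epsilon$. The Blaschke product
\[
B(z)=\prod_{n\in S}\frac{z_n-z}{z_n+z}
\]
is analytic in a neighbourhood of the half plane $\re z\geq0$, and $|B|\leq1$ on that half plane. Also
\begin{equation}\label{signs}
\operatorname{sgn}B(n-k+1)=(-1)^{\#\{j\in S:\,j\leq n\}},\quad n\geq k.
\end{equation}
It is therefore enough to find $F$ for which $h$ has the sign of $B$ at every positive integer.

We first construct a function $\rho>\rho_k$ whose Laplace transform has these signs. The point is that multiplication by $B$ is almost a translation by $2A$. Indeed, $B(iv)=\exp(-2i\sum_{n\in S}\arctan(v/z_n))$ for real $v$, and so
\begin{equation}\label{delay}
|B(iv)-e^{-2iAv}|\leq\frac23|v|^3\sum_{n\in S}z_n^{-3}\leq\frac{C|v|^3}{N^2}.
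\end{equation}
Fix a smooth $\varphi\geq0$, compactly supported in $(0,\epsilon/2)$, with integral $1+\sup|\rho_k|$. By Appendix \ref{app}(iii), the function $(B(z)-e^{-2Az})\widehat\varphi(z)/z$ is the Laplace transform of a real smooth function $\eta$ on $\Real$ which vanishes on $(-\infty,0]$. The inversion formula and (\ref{delay}) bound both $\eta$ and $\eta^{(k)}$ by $C/N^2$. Hence
\[
|\eta(t)|\leq CN^{-2}\min(1,t^k),\quad t>0,
\]
where $C$ does not depend on $S$ or $N$. Put
\[
\rho(t)=\int_{-\infty}^{t-2A}\varphi(s)\,ds+\eta(t),\qquad\text{so that}\qquad\widehat\rho(z)=B(z)\frac{\widehat\varphi(z)}z.
\]
For $t\geq\tau_k-\epsilon/2$ we have $\rho(t)=1+\sup|\rho_k|+\eta(t)$. On $(0,\tau_k-\epsilon/2]$ we have $\rho\geq\eta$, while $\rho_k(t)\leq-C^{-1}\min(1,t^k)$ by Lemma \ref{kernel}. So $\rho>\rho_k$ on $(0,\infty)$ once $N\geq N_0(\xi,k,\epsilon)$.

To obtain a bounded pdf we shall damp $\rho-\rho_k$ at infinity, and for this we need a lower bound on $|\widehat\rho(m)|$ at integers $m\geq1$. The $z_n$ are distinct positive half integers. So the factors of $|B(m)|$ with $z_n<2m$ have product at least
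\[
\prod_{j=1}^m\Big(\frac{j-1/2}{3m}\Big)^2\geq(6e)^{-2m}.
\]
The other factors have product at least $e^{-3Am}$, since $(1-x)/(1+x)\geq e^{-3x}$ on $[0,\frac12]$. Also $\widehat\varphi(m)\geq e^{-\epsilon m/2}$. Hence $|\widehat\rho(m)|\geq e^{-Cm}$.

Let $\chi$ be smooth and integrable on $[0,\infty)$, with $0<\chi\leq1$ and $\chi=1$ on $[0,t_0]$. Put $\nu(dt)=\chi(t)(\rho(t)-\rho_k(t))\,dt$. Then
\[
|\widehat\rho_k(m)+\widehat\nu(m)-\widehat\rho(m)|\leq e^{-t_0m}\sup|\rho-\rho_k|,\quad m\geq1.
\]
If $t_0$ is large, $\widehat\rho_k+\widehat\nu$ therefore has the sign of $B$ at every positive integer.

It remains to show that $\nu$ comes from some $F\in\M(G)$. Define $\ell$ by
\[
\ell'(t)=-\frac{\chi(t)(\rho(t)-\rho_k(t))}{(1-e^{-t})^k}.
\]
Then $\ell$ is smooth, strictly decreasing and bounded below. As $t\to0$ we have $\rho(t)=O(t^k)$, so $\ell'(t)=-(1+\xi)/t+O(1)$ by Lemma \ref{kernel}. Choose the constant of integration so that $\ell(t)=\log(c_Gt^{-1-\xi})+O(t)$, and define $q$ by $q'(t)=-e^{\ell(t)-t}$. Then $q(\infty)$ is finite, and $q'(t)=q_G'(t)(1+O(t))$ as $t\to0$. Fix the additive constant in $q$ by requiring $q(\infty)=1$ if $\xi>0$, $q(0+)=0$ if $\xi<0$, and $q(t)+\log t\to0$ as $t\to0$ if $\xi=0$. In each case (\ref{qconv}) holds. The df defined by $F(q(t))=e^{-t}$ has pdf $f(q(t))=e^{-\ell(t)}$, and so belongs to $\M(G)$. Lemma \ref{increment} and (\ref{signs}) complete the proof.
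\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{trig}}]
We may take $L=\pi$ and $T$ nonconstant. After adding an arbitrarily small positive constant, we may assume that all real zeros of $T$ are simple. Put $\delta=\pi/(2m)$. On the circle, $\{T<0\}$ consists of arcs $(x_j-\delta_j,x_j+\delta_j)$ with $\delta_j\leq\delta$. Dividing $T$ by $\prod_j(\cos\delta_j-\cos(x-x_j))$ leaves a positive trigonometric polynomial. By Appendix \ref{app}(iv), $T$ is thus a positive constant times a product of at most $m$ factors $A_j-\cos(x-x_j)$, all with $A_j\geq\cos\delta$. Write each factor as
\[
(A_j-\cos\delta)+2\sin\frac{x+\delta-x_j}2\,\sin\frac{x-\delta-x_j}2
\]
and expand. This expresses $T$ as a nonnegative combination of functions $P(x+\delta)P(x-\delta)$, where $P$ is a product of at most $m$ factors $\sin((x-x_j)/2)$. Such a $P$ is real and has the form $\sum p_\omega e^{i\omega x}$, where $|\omega|\leq m/2$ and the frequencies differ by integers. The mean value of $P(x+\delta)P(x-\delta)$ is $\sum|p_\omega|^2\cos(2\omega\delta)$, which is nonnegative because $|2\omega\delta|\leq\pi/2$.
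\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{strip}}]
Choose $c_1>c$ and $\theta_1<\theta$ with $p=\pi\theta_1/c_1>1$. Let
\[
U(x)=\int_\Real u(x+r)e^{-r^2}dr.
\]
By (\ref{growth}), $U/u$ lies between two positive constants. Fix a large $x$ and put $\varphi(s)=u'(x+s)e^{-s^2}/u(x)$. The constants below do not depend on $x$. Cauchy's estimate and (\ref{growth}) give $|\varphi(s)|\leq Ce^{-(\re s)^2/2}$ for $|\im s|\leq\theta_1$. By shifting the line of integration, the Fourier transform $\widetilde\varphi(\omega)=\int\varphi(r)e^{-i\omega r}dr$ satisfies $|\widetilde\varphi(\omega)|\leq Ce^{-\theta_1|\omega|}$.

Put $L=\log x$ and $m=\lfloor L^2/c_1\rfloor$. The Poisson summation formula gives
\[
\sum_{j\in\mathbb Z}\varphi(r+2jL)=\frac1{2L}\sum_{j\in\mathbb Z}\widetilde\varphi(\pi j/L)e^{i\pi jr/L}.
\]
For $r\in[-L,L+1]$, the terms with $j\neq0$ on the left have sum $O(e^{-(L-1)^2/2})=O(x^{-p})$. The terms with $|j|>m$ on the right have sum $O(e^{-\pi\theta_1m/L})=O(x^{-p})$. So, for a suitable $C$, the real trigonometric polynomial
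\[
T(r)=Cx^{-p}+\frac1{2L}\sum_{|j|\leq m}\widetilde\varphi(\pi j/L)e^{i\pi jr/L}
\]
satisfies $T\geq\varphi$ on $[-L,L+1]$. For $x$ large, $1\geq L/m\geq c_1/L\geq c/\log(x-L)$. Hence every interval $[r,r+L/m]$ with $|r|\leq L$ contains a point where $T\geq\varphi\geq0$. By periodicity and Lemma \ref{trig}, the mean value of $T$ is nonnegative. Since $\widetilde\varphi(0)=U'(x)/u(x)$, we get
\[
(\log U)'(x)\geq-Cx^{-p}\log x
\]
for all large $x$. The right side is integrable at infinity. So $U$, and with it $u$, stays bounded away from $0$ as $x\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{relative} (a)}]
Since some $d_n$ is finite, Lemma \ref{hazard} shows that $\av{y'}_z$ and $\av{\log y'}_z$ converge absolutely when $\re z$ is large. We interpolate $(d_n)$ by
\begin{equation}\label{interp}
d(z)=\av{J(y')}_z\qquad\text{or}\qquad d(z)=\log\av{y'}_z-\av{\log y'}_z,
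\end{equation}
respectively. Since $F$ is not a power of $G$, $y'$ is not almost everywhere constant, and so $d(x)>0$ for large real $x$. For such $x$ define
\[
\begin{array}{lll}
\lambda_x=1,&e_x(z)=0&\text{in the case of }D_n,\\
\lambda_x=1/\av{y'}_x,\quad&e_x(z)=\av{\lambda_xy'-1}_z\quad&\text{in the case of }D_n^*,
\end{array}
\]
and put $\kappa_x=J(\lambda_xy')\geq0$. In both cases
\begin{equation}\label{split}
d(z)=\av{\kappa_x}_z-J(1+e_x(z)),\qquad e_x(x)=0.
\end{equation}
In particular,
\begin{equation}\label{upper}
d(z)\leq\av{\kappa_x}_z\leq(z/x)\,d(x)\quad\text{for real }z\geq x,
\end{equation}
so $d(x)\to0$ as $x\to\infty$ through real values. The inequality $J(v)\geq(v-1)^2/(2\max(1,v))$ gives
\begin{equation}\label{Jbound}
|\lambda_xy'-1|\leq2\kappa_x+\sqrt{2\kappa_x}.
\end{equation}

We first bound $d$ in a sector. Fix $\theta<\pi/2$, and let $|\arg z|<\theta$ with $x=\re z$ large. For any function $\varphi$ we have $|\av{\varphi}_z|\leq\av{|\varphi|}_x/\cos\theta$. By (\ref{Jbound}) and the Cauchy--Schwarz inequality, $|e_x(z)|\leq C\sqrt{d(x)}\leq\frac12$. In the case of $D_n^*$ this shows that $\re\av{y'}_z>0$, so we may use the principal logarithm in (\ref{interp}) and (\ref{split}). Since $|J(1+v)|\leq|v|^2$ for $|v|\leq\frac12$, there is $x_0$ such that $d$ is analytic and
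\begin{equation}\label{sector}
|d(z)|\leq C\,d(\re z)\quad\text{for }|\arg z|<\theta,\ \re z>x_0.
\end{equation}

Next we show that, for large real $x$,
\begin{equation}\label{lower}
d'(x)\geq0\quad\text{implies}\quad d(z)\geq d(x)/2\ \text{ for }x\leq z\leq5x/4.
\end{equation}
By (\ref{split}) and $J'(1)=0$, we have $d'(x)=\int(1-xt)e^{-xt}\kappa_x(t)\,dt$. So if $d'(x)\geq0$, the pdf $xe^{-xt}\kappa_x(t)/d(x)$ has mean at most $1/x$, and Jensen's inequality gives
\[
\av{\kappa_x}_z\geq(z/x)\,e^{-(z-x)/x}d(x)\geq\tfrac34d(x).
\]
This settles the case of $D_n$. In the case of $D_n^*$, we have $e_x(z)=\av{(\lambda_xy'-1)b}_x$ with $b(t)=(z/x)e^{-(z-x)t}-1$. Here $|b|\leq1$ and $\av{b^2}_x=(z-x)^2/(x(2z-x))\leq1/16$. By (\ref{Jbound}),
\[
|e_x(z)|\leq2d(x)+\tfrac14\sqrt{2d(x)}\leq\tfrac12\sqrt{d(x)}
\]
for large $x$. Hence $J(1+e_x(z))\leq d(x)/4$, and (\ref{lower}) follows from (\ref{split}).

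Now suppose that the upper limit in (\ref{runs}) is less than $c_0$, where $c_0<c<\pi^2/2$. Choose $\theta<\pi/2$ with $c<\pi\theta$. Since $d_{n+R_n}\leq d_{n+R_n+1}$, the mean value theorem shows that, for all large $x$,
\begin{equation}\label{points}
[x,\ x+c_0x/\log\log x]\ \text{ contains a point where }d'\geq0.
\end{equation}
In particular, there is such a point $x_1\in[x/1.1,x]$. For $x\leq z\leq1.1x$, (\ref{upper}) and (\ref{lower}) then give
\[
d(x)/2.2\leq d(x_1)/2\leq d(z)\leq1.1\,d(x).
\]
Iterating, and increasing $x_0$ if necessary, we obtain
\begin{equation}\label{poly}
|\log d(z)-\log d(x)|\leq C+C|\log(z/x)|\quad\text{for real }x,z\geq x_0.
\end{equation}
Put $u(s)=d(x_0+e^s)$ for $|\im s|<\theta$. For real $x$, the logarithms of $\re(x_0+e^{x+s})$ and $x_0+e^x$ differ by at most $|\re s|+|\log\cos\theta|$. So (\ref{sector}) and (\ref{poly}) give (\ref{growth}). By (\ref{points}), for all large $x$ the interval $[x,x+c/\log x]$ contains a point where $u'\geq0$. Lemma \ref{strip} now contradicts $d(x)\to0$.
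\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{relative} (b)}]
Let
\[
\Theta(s)=\frac{s\log s-s}\pi,\qquad w(s)=\frac{\cos\Theta(s)}{s^2}.
\]
For a small $t_0$ and $0<t\leq t_0$, define $y$ by $y(0)=0$ and $y'(t)=1+w(\log(1/t))$, and put $q(t)=q_G(y(t))$. Since $y(t)\sim t$ as $t\to0$, (\ref{qconv}) holds. We have
\[
\ell(t)=t+\log c_G-(1+\xi)\log y(t)+\log y'(t).
\]
Since $w(s)$ and $w'(s)$ tend to $0$ as $s\to\infty$, it follows that $t\ell'(t)\to-(1+\xi)<0$ as $t\to0$. Choose $t_0$ so that $y'\geq\frac12$ and $\ell'<0$ on $(0,t_0]$. This defines $F$ to the right of $q(t_0)$, with a decreasing pdf. Spread the remaining mass $e^{-t_0}$ uniformly on an interval with right end $q(t_0)$. If the interval is short enough, then $F\in\M(G)$. For $t>t_0$, $e^ty'(t)$ lies between two positive constants. Hence $|y'(t)-1|+J(y'(t))\leq C(1+t)$ for all $t>0$.

Let $x\to\infty$, and put $\omega=\Theta'(x)=(\log x)/\pi$ and $z=e^{x+r}$, where $0\leq r\leq1$. All estimates below are uniform in $r$. If $Z$ has df $\Lambda$, then $\av{\varphi}_z=E\varphi(e^{-(x+r+Z)})$. For $\varphi=y'-1$ and $\varphi=J(y')$, the event $|Z|>x/2$ contributes $O(e^{-x/4})$, by the Cauchy--Schwarz inequality. On its complement, since $\Theta''(s)=1/(\pi s)$,
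\[
x^2w(x+r+Z)=\cos\big(\Theta(x)+\omega r+\omega Z\big)+O\big((1+Z^2)/x\big),
\]
and the left side is bounded. We use $Ee^{i\omega Z}=\Gamma(1-i\omega)$ and $J(1+v)=v^2/2+O(|v|^3)$. With $\zeta=e^{i(\Theta(x)+\omega r)}$, $\Gamma_1=\Gamma(1-i\omega)$ and $\Gamma_2=\Gamma(1-2i\omega)$, we get
\begin{align}
x^2\av{y'-1}_z&=\re(\zeta\Gamma_1)+O(1/x),\nonumber\\
4x^4\av{J(y')}_z&=1+\re(\zeta^2\Gamma_2)+O(1/x).\label{wave1}
\end{align}
The second function in (\ref{interp}) equals $\av{J(y')}_z-J(\av{y'}_z)$, and so
\begin{equation}\label{wave2}
4x^4\big(\log\av{y'}_z-\av{\log y'}_z\big)=1-|\Gamma_1|^2+\re\big(\zeta^2(\Gamma_2-\Gamma_1^2)\big)+O(1/x).
\end{equation}
In particular, $D_n$ and $D_n^*$ are both asymptotic to $\frac14(\log n)^{-4}$.

By Appendix \ref{app}(v), $|\Gamma_2|\sim2\sqrt{\log x}/x$ and $|\Gamma_1|^2\sim2(\log x)/x$. So the amplitudes of the oscillating terms in (\ref{wave1}) and (\ref{wave2}) are of larger order than the errors. For either choice of $d$ we therefore have
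\[
d(e^{x+r})=A_x+B_x\big(\cos(2\omega r+\vartheta_x)+o(1)\big),\quad0\leq r\leq1,
\]
where $A_x$, $B_x>0$ and $\vartheta_x$ do not depend on $r$.

Let $0<\epsilon<1$ and take $x=\log n$. Every interval of length $\pi+\epsilon$ contains points $v_1<v_2$ with $\cos v_2-\cos v_1\geq1-\cos(\epsilon/2)$. Rounding $e^{x+r}$ down to an integer changes $2\omega r$ by $O(\omega/n)=o(1)$. Hence, for large $n$, there are integers
\[
n\leq n_1<n_2\leq n\exp\Big(\frac{\pi+\epsilon}{2\omega}\Big)=n\exp\Big(\frac{\pi(\pi+\epsilon)}{2\log\log n}\Big)
\]
with $d_{n_1}<d_{n_2}$, so that $R_n<n_2-n$. Letting $\epsilon\to0$, the upper limit in (\ref{runs}) is at most $\pi^2/2$. Part (a) gives equality.
\end{proof}

\appendix
\section{Standard results used in the proofs}\label{app}

\begin{enumerate}
\item[(i)] With $\psi=\Gamma'/\Gamma$, the entropy of the beta$(m,k)$ pdf is
\begin{equation}\label{beta}
\begin{split}
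H(\beta_{m,k})={}&\log\frac{\Gamma(m)\Gamma(k)}{\Gamma(m+k)}-(m-1)\psi(m)\\
&-(k-1)\psi(k)+(m+k-2)\psi(m+k).
\end{split}
\end{equation}
\item[(ii)] The Laguerre polynomials $L_i$ are orthonormal for $e^{-t}dt$ on $(0,\infty)$ and satisfy $tL_i=-(i+1)L_{i+1}+(2i+1)L_i-iL_{i-1}$; see Szeg\H{o} (1975), Section 5.1. The problem of maximizing the mean of a nonnegative polynomial times a fixed weight goes back to Chebyshev; see Section 7.72 there.
\item[(iii)] (Paley--Wiener.) Let $K$ be analytic in a neighbourhood of the half plane $\re z\geq0$, real for real $z$, and $O(|z|^{-j})$ on that half plane for every $j$. Then $\eta(t)=\frac1{2\pi}\int_\Real K(iv)e^{ivt}dv$ is real, bounded and smooth, vanishes for $t\leq0$, and has $\widehat\eta=K$.
\item[(iv)] (Fej\'er--Riesz.) A positive trigonometric polynomial of period $2\pi$ and degree $m$ equals $|Q(e^{ix})|^2$ for a polynomial $Q$ of degree $m$; see Szeg\H{o} (1975), Section 1.2. By factoring $Q$, it is a positive constant times a product of $m$ factors $A_j-\cos(x-x_j)$ with $A_j\geq1$.
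\item[(v)] For real $\omega\neq0$, $|\Gamma(1-i\omega)|^2=\pi\omega/\sinh(\pi\omega)$.
\end{enumerate}

\end{document}
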